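\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,cite}
\usepackage{hyperref,amsthm}

\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}

\title{Logarithmic Batch Size of Quasi-Convex Bounded Losses for Robust Learning and Pseudo-Mode Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The average of a bounded symmetric loss is quasi-convex on every dataset only if the loss is about as wide as the data range. We study how far this limit moves when the loss sees a batch of $m$ samples at once. Let $k$ be the ratio of the data range to the finest scale that the loss resolves robustly. On the line, $m=2$ suffices for every $k$. In every higher dimension, we show that the least batch size is $(\log k)^{1+o(1)}$. The lower bound comes from a regularity theorem: for equivariant losses, quasi-convexity under small contaminations forces H\"older continuity of every exponent below one. Consequently, no batch size allows a concave power asymptote on unbounded data, and no nontrivial depth function of U-statistic type has convex regions for all distributions.
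\end{abstract}

\section{Introduction}

In robust statistics and learning \cite{huber,hampel}, a loss function is asked to do two things. It should be bounded, so that a distant outlier has little say. Its average over the data, the composite loss, should be quasi-convex, so that a search for the minimizer cannot be trapped. The traditional choices meet one demand each:
\begin{enumerate}
\item The square, absolute and Huber losses have convex composites, but they are unbounded.
\item The Hamming loss and its smooth relatives \cite{barron} are bounded, but their composites can have many local minima.
\end{enumerate}

For the second group, benign landscapes are known under assumptions on the data distribution \cite{mei,zhang}. Gokcesu and Gokcesu \cite{source} obtain a guarantee for all datasets. They extend the generalized Huber loss \cite{generalized} to freely chosen asymptotes, and design the smoothed Hamming loss
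\begin{align}
L_H(x)=-\frac{1}{e^{kx}+e^{-kx}+2}.\label{eq:LH}
\end{align}
For $k=2.633$, its composite is quasi-convex for every dataset in $[0,1]$. However, this loss is as wide as the range of the data. After normalization, one distant outlier therefore sets the scale of the estimate. One would like the same guarantee with a large $k$, and in several dimensions with equivariance under rotations.

A loss that sees one sample at a time cannot do this (Proposition \ref{prop:line}), in line with the known scarcity of quasi-convex sums \cite{debreu}. Learning algorithms, however, work with mini-batches. What they need from an objective is an unbiased estimate from $m$ samples, and the objectives that have one are
\begin{align}
C(x)=\E\,L(x;X_1,\ldots,X_m),\label{eq:intro}
\end{align}
where $X_1,\ldots,X_m$ are drawn independently from the data \cite{halmos}. Such losses are studied in multi-observation elicitation \cite{multi}. With a bounded $L$ and the sign reversed, they are also the Type A depth functions of \cite{zuo}, which include the simplicial \cite{liu} and lens \cite{lens} depths.

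The same tension appears in the depth literature, where quasi-convexity means that the depth regions are convex. The halfspace depth \cite{ruts} and its loss-based variants \cite{risk} have convex regions, but they are defined by an infimum. For averages such as the simplicial and spatial depths, convexity has been refuted case by case \cite{zuo,nagy}. We know of no earlier result that decides the question for the whole class \eqref{eq:intro}, or that relates the batch size to the resolution.

We show that the least batch size $m_d(k)$ of a bounded, equivariant and quasi-convex composite that resolves the scale $1/k$ in $\Re^d$ satisfies $m_1(k)=2$ and
\begin{align}
c\,\frac{\log k}{\log\log k}\leq m_d(k)\leq c'\log k,&&d\geq2,\label{eq:main}
\end{align}
for large $k$, with absolute constants $c,c'>0$. Thus batches improve the resolution exponentially, but no fixed batch size removes the limit outside the line.

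The paper proceeds as follows. Section \ref{sec:batch} defines batch losses and treats the line. Section \ref{sec:design} gives the design behind the upper bound. Section \ref{sec:regular} proves the regularity theorem, the lower bound, and their consequences for asymptotes and depths. Section \ref{sec:free} shows that a limit remains when equivariance is dropped. Section \ref{sec:conc} discusses what is left open.

\section{Batch Extension of the Composite Loss}\label{sec:batch}

We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for a closed ball, $\B=B(0,1)$, and $\delta_z$ for a point mass. The oscillation $\osc_A G$ is the supremum of $G$ on $A$ minus its infimum. A function $G$ is quasi-convex if $G(y)\leq\max(G(y_0),G(y_1))$ for every $y$ on a segment $[y_0,y_1]$.

\begin{definition}\label{def:loss}
A loss with batch size $m$ is a locally bounded Borel function $L(x;x_1,\ldots,x_m)$ of $m+1$ points in $\Re^d$. Its composite for a compactly supported distribution $P$ is
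\begin{align*}
C_P(x)=\E\,L(x;X_1,\ldots,X_m),
\end{align*}
where the $X_i$ are independent with law $P$. The loss is equivariant if it is unchanged when one isometry is applied to all of its arguments.
\end{definition}

\begin{remark}\label{rem:finite}
A dataset is identified with its empirical distribution. If the composite is quasi-convex for all finite datasets in a compact set, then it is so for all distributions on that set. Indeed, the defining inequality involves three points, and the empirical composites converge at these points by the law of large numbers.
\end{remark}

\begin{definition}\label{def:sharp}
An equivariant loss is $k$-sharp if the following hold for every distribution $P$ on $\B$.
\begin{enumerate}
\item $0\leq C_P\leq1$.
\item $C_P$ is quasi-convex on $\Re^d$.
\item If $P(B(z,r))\geq3/4$ and $r\geq1/k$, then
\begin{align*}
C_P(x)\geq\inf C_P+\tfrac15&&\text{whenever }|x-z|\geq100r.
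\end{align*}
\end{enumerate}
The least batch size of a $k$-sharp loss in $\Re^d$ is $m_d(k)$.
\end{definition}

The third property says that the composite has a well of fixed depth around the inliers. Its width follows their spread, down to $1/k$, wherever the remaining quarter of the data lies. The numerical values are fixed for convenience.

\begin{example}\label{ex:square}
Let $\ell$ be an even quasi-convex loss on the line with $\ell(0)=0$. The function $\psi(x)=\sgn(x)\sqrt{\ell(x)}$ is nondecreasing. Hence the loss
\begin{align*}
L(x;x_1,x_2)=\psi(x-x_1)\psi(x-x_2)
\end{align*}
has the quasi-convex composite $(\E\,\psi(x-X))^2$ for all data, and it equals $\ell(x-x_1)$ when $x_1=x_2$. Squaring an estimating equation in this way is a known device \cite{multi}.
\end{example}

\begin{proposition}\label{prop:line}
For $k\geq400$, we have $m_d(k)\geq2$ for all $d$, and $m_1(k)=2$.
\begin{proof}
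A $k$-sharp loss with $m=1$ has the form $\ell(|x-x_1|)$, where $\ell$ is nondecreasing and $\ell(1/4)-\ell(0)\geq1/5$. For two samples at distance $2s\leq2$, quasi-convexity at their midpoint gives
\begin{align*}
\ell(2s)-\ell(0)\geq2(\ell(s)-\ell(0)).
\end{align*}
Hence $\ell(2)-\ell(0)\geq8/5$, which contradicts the first property.

On the line, use Example \ref{ex:square} with $\psi(x)=\tanh(kx/2)$. The composite lies in $[0,1]$ and its minimum is $0$. In the situation of the third property, $|\E\,\psi(x-X)|\geq\frac34\tanh(49)-\frac14>0.49$, whose square exceeds $1/5$.
\end{proof}
\end{proposition}

Since $\tanh^2(kx/2)=1+4L_H(x)$, pairs of samples remove the restriction on $k$ for the smoothed Hamming loss itself.

\section{Quasi-Convex Bounded Loss with Logarithmic Batch Size}\label{sec:design}

The argument of \cite{source} works because the samples are close together relative to the width of the loss. We recreate this situation by computing a center and a width from each batch. The center is chosen by the majority rule of \cite{nemirovski,hsu}, and the profile is the Geman--McClure loss \cite{barron}.

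\begin{definition}\label{def:design}
Given a batch, let $r_a(y)$ be the least radius for which the closed ball around $y$ contains at least $am$ of its samples. Let $T$ be the first sample that minimizes $r_{1/2}$, and set
\begin{align*}
S&=15\max\left(1/k,\;r_{0.7}(T)\right),\\
L(x;x_1,\ldots,x_m)&=\frac{|x-T|^2}{S^2+|x-T|^2}.
\end{align*}
\end{definition}

\begin{lemma}\label{lem:majority}
If $B(z,r)$ contains more than half of the batch, then $|T-z|\leq3r$.
\begin{proof}
Any sample in $B(z,r)$ has $r_{1/2}\leq2r$. Hence $B(T,2r)$ contains at least half of the batch, and it meets $B(z,r)$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:good}
Let $B(z_*,r_*)$ be a smallest ball with $P$-mass at least $0.6$. Call a batch good if
\begin{align*}
|T-z_*|\leq3r_*,&&S\geq15\max(1/k,r_*).
\end{align*}
For $m\geq20$, the probability $\beta$ that a batch is not good is at most $(m+1)e^{-m/80}$.
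\begin{proof}
A smallest ball exists by compactness. By Hoeffding's inequality \cite{hoeffding} and Lemma \ref{lem:majority}, the first condition fails with probability at most $e^{-m/50}$.

Every open ball of radius $r_*$ has mass at most $0.6$. If $r_{0.7}(X_i)<r_*$, then at least $0.7m-1$ of the other samples lie in the open ball of this radius around $X_i$. Given $X_i$, this count exceeds its mean by at least $0.1m-0.4\geq0.08m$, which has probability at most $e^{-m/80}$. A union bound over $i$ gives the claim.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:upper}
For every $d$ and $k\geq1$, the loss in Definition \ref{def:design} is $k$-sharp when
\begin{align*}
m=\lceil1000\ln(8k)\rceil.
\end{align*}
Its composite has a unique minimizer for every $P$ on $\B$.
\begin{proof}
The loss is equivariant and takes values in $[0,1)$. Since $m+1\leq200e^{m/200}$, Lemma \ref{lem:good} gives
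\begin{align*}
\beta\leq200(8k)^{-7.5}\leq2^{-14}k^{-7}.
\end{align*}

Fix $x$ and a unit vector $v$, and put
\begin{align*}
u=\langle v,x-T\rangle,\quad D=S^2+|x-T|^2,\quad W=2S^2/D^2.
\end{align*}
Let $\widetilde{\E}$ be the expectation over batches reweighted in proportion to $W$. The derivatives of the composite along $v$ are
\begin{align}
C_P'=\E[W]\,\widetilde{\E}[u],&&C_P''=\E[W]\,\widetilde{\E}\left[1-4u^2/D\right].\label{eq:derivs}
\end{align}
We always have $15/k\leq S\leq30$ and $|T|\leq1$. Between two batches, $S$ therefore changes by a factor of at most $2k$, and $\sqrt D$ by a factor of at most $1+32k/15\leq4k$. Thus $W$ changes by a factor of at most $2^{10}k^6$. The reweighted probability of a batch that is not good is consequently $\widetilde\beta\leq1/(16k)$.

Suppose that $C_P'=0$. Then $u=\langle v,\widetilde{\E}[T]-T\rangle$. For a good batch, this gives
\begin{align*}
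|u|\leq6r_*+2\widetilde\beta\leq\tfrac{49}{120}S,
\end{align*}
so that $u^2/D<0.17$. For any batch, $u^2/D\leq1$. By \eqref{eq:derivs},
\begin{align*}
C_P''\geq\E[W]\left(1-4\left(0.17+\tfrac1{16}\right)\right)>0.
\end{align*}
Hence the composite has no local maximum along any line, and it is strictly quasi-convex. It is less than $1$ and tends to $1$ at infinity, so it has exactly one minimizer.

For the third property, let $P(B(z,r))\geq3/4$ with $r\geq1/k$. With probability at least $1-e^{-m/200}>0.99$, this ball contains at least $0.7m$ samples. Then $|T-z|\leq3r$ and $S\leq60r$. For $|x-z|\geq100r$, we get
\begin{align*}
C_P(x)\geq0.99\,\frac{97^2}{60^2+97^2}>0.7.
\end{align*}
On the other hand, $C_P(z_*)\leq1/25+\beta<0.05$.
\end{proof}
\end{theorem}

\section{Regularity of Quasi-Convex Composite Losses}\label{sec:regular}

From now on, $d\geq2$. On the line, a tight minority cluster produces a steep step in the composite, and a step does not violate quasi-convexity. In the plane, a step must continue along a level curve. If we move the majority around the cluster, that curve has to rotate. We show that a polynomial function of the data cannot rotate a steep step.

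\subsection{Preliminaries}

We use three classical inequalities \cite{borwein}. Here, $F$ is a real polynomial of degree at most $m$, and $f$ is a real trigonometric polynomial of degree at most $n$.
\begin{enumerate}
\item Markov: if $0\leq F\leq1$ on $[0,1]$, then $|F'|\leq m^2$ there.
\item Chebyshev: $|F(1)|\leq(4/t_0)^m\max_{[0,t_0]}|F|$ for $t_0\in(0,1]$.
\item Bernstein: $\max|f'|\leq n\max|f|$.
\end{enumerate}

\begin{lemma}\label{lem:markov}
Fix $x$, and suppose that $0\leq C_P(x)\leq1$ for all $P$ on $\B$. If $P,P'$ are distributions on $\B$ with $P'\geq(1-t)P$, then
\begin{align*}
|C_{P'}(x)-C_P(x)|\leq m^2t.
\end{align*}
If instead their total variation distance is $t$, the bound is $2m^2t$.
\begin{proof}
Write $P'=(1-t)P+tP''$. The composite is a polynomial of degree at most $m$ in the mixing weight, so Markov's inequality applies. In the second case, both distributions dominate $(1-t)P_0$ for a common distribution $P_0$.
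\end{proof}
\end{lemma}

The next lemma is the heart of the argument. It concerns planar functions that are monotone in almost a half-plane of directions, where the half-plane rotates with a parameter.

\begin{lemma}\label{lem:rotate}
Let $n\geq1$, $0<\eta\leq1/100$ and $u_\alpha=(\cos\alpha,\sin\alpha)$. Let $G_\alpha:B(0,s_0)\to[0,1]$, $\alpha\in\Re$, be quasi-convex functions on a planar disc such that
\begin{enumerate}
\item $\alpha\mapsto G_\alpha(y)$ is a trigonometric polynomial of degree at most $n$ for each $y$,
\item $G_\alpha(y')\leq G_\alpha(y)$ whenever $\langle y-y',u_\alpha\rangle\geq\eta|y-y'|$.
\end{enumerate}
Then $\Omega(s)=\sup_\alpha\osc_{B(0,s)}G_\alpha$ satisfies
\begin{align*}
\Omega(\eta s)\leq40n\eta\,\Omega(s),&&0<s\leq s_0.
\end{align*}
\begin{proof}
After a rotation of the coordinates, it suffices to bound the oscillation of $G_0$. Let $h=\eta s$ and $y^\pm(t)=(\pm2h,t)$, and define
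\begin{align*}
f(\alpha)=\frac2s\int_{-s/4}^{s/4}\left[G_\alpha(y^+(t))-G_\alpha(y^-(t))\right]dt.
\end{align*}
This is a trigonometric polynomial of degree at most $n$, and $|f|\leq\Omega(s)$.

Let $|y|\leq h$ and $|t|\leq s/4$. The vectors $y^+(t)-y$ and $y-y^-(t)$ have length at most $s$ and first coordinate at least $\eta s$. Hence $G_0(y^-(t))\leq G_0(y)\leq G_0(y^+(t))$, and
\begin{align}
\osc_{B(0,h)}G_0\leq f(0).\label{eq:f0}
\end{align}

Next, let $|\sin\alpha|\geq20\eta$ and $b=5h/\sin\alpha$, so that $|b|\leq s/4$. The vectors $(\pm4h,b)$ have length at most $s$, and their inner products with $u_\alpha$ are at least $h=\eta s$. Hence
\begin{align*}
G_\alpha(y^-(t-b))\leq G_\alpha(y^+(t))\leq G_\alpha(y^-(t+b)),
\end{align*}
where all points lie in $B(0,s)$. Shifting the interval of integration by $\pm b$ changes the integral of $G_\alpha(y^-(t))$ by at most $|b|\,\Omega(s)$. Therefore, $|f(\alpha)|\leq10\eta\,\Omega(s)/|\sin\alpha|$.

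For the remaining angles we use $|f|\leq\Omega(s)$. Altogether,
\begin{align*}
|f(\alpha)\sin\alpha|\leq20\eta\,\Omega(s)&&\text{for all }\alpha.
\end{align*}
The derivative of $f(\alpha)\sin\alpha$ at $0$ is $f(0)$. Bernstein's inequality gives $f(0)\leq20(n+1)\eta\,\Omega(s)$, and \eqref{eq:f0} finishes the proof.
\end{proof}
\end{lemma}

The second hypothesis of Lemma \ref{lem:rotate} will come from the following fact. A quasi-convex function that is uniformly close to a radial one inherits its monotonicity, down to arbitrarily small distances.

\begin{lemma}\label{lem:pin}
Let $g$ be nondecreasing and $K$-Lipschitz on $[0,1/2]$, with $K\geq1$ and $\Delta=g(1/4)-g(0)\in(0,1]$. Let $0<\eta\leq\Delta^2/(32K^2)$. There is $\rho\in(0,1/4]$ with the following property.

Let $|x|\leq1/4$, $|u|=1$ and $e=x-\rho u$. Let $G$ be quasi-convex on $\B$, with
\begin{align*}
\big|G(y)-g(|y-e|)\big|\leq K\eta^3,&&y\in B(e,1/2).
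\end{align*}
Then $G(y')\leq G(y)$ for all $y,y'\in B(x,\eta^3)$ that satisfy $\langle y-y',u\rangle\geq\eta|y-y'|$.
\begin{proof}
Put $\rho_0=\Delta/(2K)\leq1/8$ and $w=\rho_0\eta^2/4$. The assumption on $\eta$ reads $K\eta^3\leq\Delta w/4$, and in particular $\eta^3\leq w$.

The function $g$ increases by at least $\Delta/2$ on $[\rho_0,1/4]$. Split this interval into at most $1/(2w)$ pieces of length at most $w$. One piece $[a,\rho]$ has $g(\rho)-g(a)\geq\Delta w$, and this defines $\rho$. We obtain
\begin{align}
G&\geq g(\rho)-\tfrac12\Delta w&&\text{on }B(x,\eta^3),\label{eq:high}\\
G&\leq g(\rho)-\tfrac34\Delta w&&\text{on }B(e,a).\label{eq:low}
\end{align}

Given $y\neq y'$ as in the statement, let $v=(y'-y)/|y'-y|$ and $z=y+\eta\rho v$. Since $\langle u,v\rangle\leq-\eta$, we have $|u+\eta v|\leq1-\eta^2/2$. Thus,
\begin{align*}
|z-e|\leq\eta^3+\rho-\rho\eta^2/2\leq\rho-w\leq a.
\end{align*}
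By \eqref{eq:high} and \eqref{eq:low}, $G(z)<G(y)$ and $z\notin B(x,\eta^3)$. Hence $y'$ lies between $y$ and $z$, and quasi-convexity gives $G(y')\leq G(y)$.
\end{proof}
\end{lemma}

\subsection{H\"older Continuity of the Composite}

\begin{definition}\label{def:model}
A reference model $Q$ is a distribution with a radial $C^\infty$ density supported in $B(0,1/4)$. Its translate by $e$ is $Q_e$. For an equivariant loss, $C_{Q_e}(x)=g(|x-e|)$ for a function $g$. We call $\Delta=g(1/4)-g(0)$ the contrast.
\end{definition}

\begin{lemma}\label{lem:band}
For each integer $q\geq1$, there is a constant $b_q$, depending only on $q$ and $Q$, with the following property. Let $|x|\leq1/4$, $\rho\leq1/4$ and $J\geq1$, and let $u_\alpha$ run over the unit circle of a plane through the origin. There are distributions $R_\alpha$ on $\B$ whose densities are trigonometric polynomials of degree at most $J$ in $\alpha$, such that
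\begin{align*}
R_\alpha\geq(1-b_qJ^{-q})\,Q_{x-\rho u_\alpha}.
\end{align*}
\begin{proof}
Let $\varphi_\alpha(y)$ be the density of $Q_{x-\rho u_\alpha}$. Each of its derivatives in $\alpha$ is bounded uniformly in $y,x,\rho$ and the plane. Hence its Fourier partial sum $\varphi_\alpha^J(y)$ in $\alpha$ has uniform error at most $\tau=b_qJ^{-q}/\mathrm{vol}(\B)$, for a suitable $b_q$. The partial sum is supported in $\B$ and integrates to $1$ in $y$, because every $\varphi_\alpha$ does. Let $R_\alpha$ have the density
\begin{align*}
\frac{\varphi_\alpha^J+\tau}{1+\tau\,\mathrm{vol}(\B)}\geq\frac{\varphi_\alpha}{1+b_qJ^{-q}}
\end{align*}
on $\B$.
\end{proof}
\end{lemma}

\begin{theorem}\label{thm:holder}
Let $d\geq2$, $\gamma\in(0,1)$ and $\epsilon\in(0,1]$, and let $Q$ be a reference model. Let $L$ be an equivariant loss with batch size $m$ and contrast $\Delta>0$. Suppose that, for distributions $P$ on $\B$,
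\begin{enumerate}
\item $0\leq C_P\leq1$ on $\B$ for all $P$,
\item $C_P$ is quasi-convex on $\B$ whenever $P\geq(1-\epsilon)Q_e$ for some $|e|\leq1/2$.
\end{enumerate}
Then, for every $P$ on $\B$ and all $x,x'\in B(0,1/4)$,
\begin{align*}
|C_P(x)-C_P(x')|\leq\left(\frac{2m}{\Delta\epsilon}\right)^{cm}|x-x'|^\gamma,
\end{align*}
where $c$ depends only on $\gamma$ and $Q$.
\begin{proof}
We first choose the parameters. Let $q=\lceil6/(1-\gamma)\rceil$. The function $g$ is nondecreasing on $[0,1]$, since $C_Q$ is radial and quasi-convex. The total variation distance between $Q_e$ and $Q_{e'}$ is $O(|e-e'|)$, and $g(|e|)=C_{Q_e}(0)$. By Lemma \ref{lem:markov}, $g$ is $K$-Lipschitz on $[0,1/2]$ with $K=c_1m^2$. We enlarge $c_1$ so that $c_1\geq1+2^qb_q$. Let
\begin{align*}
\eta=\left(\frac{\Delta\epsilon}{2m}\right)^{c_2},&&J=\left\lfloor\eta^{-(1-\gamma)/2}\right\rfloor,
\end{align*}
where $c_2$, depending only on $\gamma$ and $Q$, is large enough that
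\begin{align}
\eta\leq\frac{\Delta^2}{32K^2},\quad c_1\eta^3\leq\epsilon,\quad40m\leq\eta^{-(1-\gamma)/2}.\label{eq:params}
\end{align}
In particular, $\eta\leq1/100$ and $J^{-q}\leq2^q\eta^3$.

We now hide $P$ inside a rotating model. Choose a plane containing $x$ and $x'$, and let $u_\alpha$ run over its unit directions. Take $\rho$ from Lemma \ref{lem:pin} and $R_\alpha$ from Lemma \ref{lem:band}. For $t\in[0,\eta^3]$, set
\begin{align*}
P_{t,\alpha}=tP+(1-t)R_\alpha\geq(1-c_1\eta^3)\,Q_{x-\rho u_\alpha},
\end{align*}
and let $G_\alpha$ be the composite for $P_{t,\alpha}$. It is quasi-convex on $\B$ by \eqref{eq:params}. By Lemma \ref{lem:markov}, it is within $K\eta^3$ of the composite for $Q_{x-\rho u_\alpha}$. Lemma \ref{lem:pin} therefore gives the second hypothesis of Lemma \ref{lem:rotate} on the planar disc of radius $\eta^3$ around $x$. The first hypothesis holds with $n=mJ$, because the composite is an $m$-fold integral against $P_{t,\alpha}$.

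By \eqref{eq:params}, $40n\eta\leq\eta^\gamma$. Iterating Lemma \ref{lem:rotate} gives $\Omega(\eta^{3+j})\leq\eta^{\gamma j}$ for all integers $j\geq0$. Hence
\begin{align}
|G_0(x)-G_0(x')|\leq\eta^{-4}|x-x'|^\gamma\label{eq:small}
\end{align}
when $|x-x'|\leq\eta^3$. For larger distances, \eqref{eq:small} holds because its right side exceeds $1$.

Finally, $G_0(x)-G_0(x')$ is a polynomial of degree at most $m$ in $t$, whose value at $t=1$ is $C_P(x)-C_P(x')$. Since \eqref{eq:small} holds on $[0,\eta^3]$, Chebyshev's inequality yields
\begin{align*}
|C_P(x)-C_P(x')|\leq(4\eta^{-3})^m\eta^{-4}|x-x'|^\gamma,
\end{align*}
which has the stated form.
\end{proof}
\end{theorem}

\begin{remark}
No continuity of $L$ is assumed. The theorem fails on the line, as Example \ref{ex:square} with $\psi=\sgn$ shows. The exponent cannot exceed $1$ because of the absolute loss, and the constant must grow at least exponentially in $m$ because of Theorem \ref{thm:upper}.
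\end{remark}

\subsection{Batch Size, Asymptotes and Depth}

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that, for all $d\geq2$ and $k\geq400$,
\begin{align*}
c\,\frac{\ln k}{\ln\ln k}\leq m_d(k)\leq\lceil1000\ln(8k)\rceil.
\end{align*}
\begin{proof}
The upper bound is Theorem \ref{thm:upper}. For the lower bound, take a $k$-sharp loss and a plane through the origin. Fix a planar reference model $Q$ supported in $B(0,1/400)$. The composites for $Q$ and $\delta_0$ are even and quasi-convex on $\Re^d$, so both are minimized at $0$.

By the third property in Definition \ref{def:sharp}, we have $\Delta\geq1/5$, and also $C_{\delta_0}(x)-C_{\delta_0}(0)\geq1/5$ when $|x|=100/k$. Apply Theorem \ref{thm:holder} to the restriction of the loss to the plane, with $\gamma=1/2$ and $\epsilon=1$. This gives
\begin{align*}
\tfrac15\leq(10m)^{c_3m}(100/k)^{1/2}
\end{align*}
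for an absolute constant $c_3$. Thus $\ln k=O(m\ln(10m))$, which is the claim.
\end{proof}
\end{theorem}

The framework of \cite{source} also allows unbounded concave asymptotes such as $\sqrt{|x|}$. Example \ref{ex:square} makes them quasi-convex on the whole line. In higher dimensions, no batch size does so.

\begin{corollary}\label{cor:asymptote}
Let $d\geq2$, $0<\sigma<1$ and $A\geq1$. Let $L$ be an equivariant loss with any batch size. Suppose that, for all $R\geq1$ and all batches in $B(0,R)$,
\begin{align*}
|L(x;x_1,\ldots,x_m)|&\leq A\max(R,|x|)^\sigma&&\text{for all }x,\\
L(x;x_1,\ldots,x_m)&\geq|x|^\sigma/A&&\text{for }|x|\geq AR.
\end{align*}
Then the composite of some finite dataset is not quasi-convex.
\begin{proof}
Suppose otherwise. By Remark \ref{rem:finite}, the losses
\begin{align*}
\frac12+\frac{L(Rx;Rx_1,\ldots,Rx_m)}{2AR^\sigma}
\end{align*}
satisfy the two numbered hypotheses of Theorem \ref{thm:holder}. Fix $Q$ supported in $B(0,r_0)$, where $Ar_0\leq1/4$ and $Ar_0^\sigma\leq4^{-\sigma}/(2A)$. For $R\geq1/r_0$, their contrast is at least $4^{-\sigma}/(4A^2)$. Taking $\gamma\in(\sigma,1)$, we get for each fixed $x$
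\begin{align*}
|C_{\delta_0}(x)-C_{\delta_0}(0)|=O(R^{\sigma-\gamma})&&\text{as }R\to\infty.
\end{align*}
Hence $C_{\delta_0}$ is constant, contrary to its growth.
\end{proof}
\end{corollary}

\begin{corollary}\label{cor:depth}
Let $d\geq2$, and let $D(x;P)=\E\,h(x;X_1,\ldots,X_m)$, where $h$ is bounded, Borel, and invariant under isometries and dilations. Suppose that $D(\cdot\,;Q)$ is not constant for a reference model $Q$. Then, for every $\epsilon\in(0,1]$, there is a compactly supported $P$ such that some upper level set of $D(\cdot\,;(1-\epsilon)Q+\epsilon P)$ is not convex.
\begin{proof}
Suppose otherwise, and let $L$ be a decreasing affine transform of $h$ with values in $[0,1]$. After shrinking $Q$ by a dilation, the contrast is positive, and Theorem \ref{thm:holder} applies. Let $Q^s$ be the dilate of $Q$ by $s$. For each $x$,
\begin{align*}
C_Q(x)-C_Q(0)=C_{Q^s}(sx)-C_{Q^s}(0)\to0
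\end{align*}
as $s\to0$. Thus $C_Q$ is constant, a contradiction.
\end{proof}
\end{corollary}

\begin{example}
Corollary \ref{cor:depth} covers the simplicial and lens depths. It also covers the spatial depth, whose regions are the sublevel sets of $|\E[(x-X)/|x-X|]|^2$, a composite with $m=2$ (where $0/0=0$). Each of them loses convexity under an arbitrarily small contamination of a smooth spherical model.
\end{example}

\section{Smoothed Hamming Loss without Equivariance}\label{sec:free}

Theorem \ref{thm:holder} uses rotations and a positive contrast on diffuse data. A loss that only seeks tight clusters might have neither. A different argument, which gives no explicit rate, covers this case.

\begin{definition}
A function $\ell:\Re^d\to[0,1]$ has a well if
\begin{align*}
\sup_{y\in U}\ell(y)<\liminf_{|y|\to\infty}\ell(y)
\end{align*}
for some nonempty open set $U$.
\end{definition}

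\begin{lemma}\label{lem:half}
Let $G$ be bounded and quasi-convex on $\Re^2$. Then $G$ has a limit along every ray. Moreover, there is a unit vector $\nu$ such that this limit is $\sup G$ for every ray whose direction $v$ satisfies $\langle v,\nu\rangle>0$.
\begin{proof}
Along a ray, $G$ is eventually monotone. For $a<\sup G$, the closure of $\{G\leq a\}$ is convex and is not the whole plane. If it is nonempty, its recession cone therefore lies in a closed half-plane. These cones increase with $a$, so by compactness they all lie in one half-plane $\{v:\langle v,\nu\rangle\leq0\}$. A ray in any other direction eventually leaves each of these sublevel sets.
\end{proof}
\end{lemma}

Let $z_0=0$, and let $z_1,z_2,z_3$ be coplanar unit vectors at mutual angles $2\pi/3$. Let $\mathcal S$ be the simplex of weights $p=(p_0,\ldots,p_3)$, with vertices $e_0,\ldots,e_3$.

\begin{theorem}\label{thm:free}
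Let $d\geq2$, let $\ell$ have a well, and fix $m$. For all sufficiently large $R$, there is no family of quasi-convex functions $G_p:\Re^d\to[0,1]$, $p\in\mathcal S$, that is a polynomial of degree at most $m$ in $p$ and satisfies
\begin{align*}
G_{e_i}(y)=\ell(y-Rz_i),&&i=0,\ldots,3.
\end{align*}
\begin{proof}
Translate so that $0\in U$, and restrict to the plane of the $z_i$. Suppose that families $G_p^j$ exist for $R_j\to\infty$. Let $G_p$ be their pointwise limit along a free ultrafilter. It is again a polynomial family of quasi-convex functions with values in $[0,1]$, and $G_{e_0}=\ell$.

We first record the pull of the distant wells. Let $\kappa=\liminf_{|y|\to\infty}\ell(y)-\ell(0)>0$, and define
\begin{align*}
\mathcal S_i=\{p\in\mathcal S:p_i\geq1-\kappa/(4m^2)\},&&i=1,2,3.
\end{align*}
For $p\in\mathcal S_i$, Markov's inequality gives $|G_p^j-G^j_{e_i}|\leq\kappa/4$. Hence $G_p^j(R_jz_i)<G_p^j(y)$ for each fixed $y$ and all large $j$. If $w\neq0$ is orthogonal to $z_i$ and $s>0$, then $y+sz_i$ lies in the triangle with vertices $y\pm w$ and $R_jz_i$ for large $j$. Therefore,
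\begin{align}
G_p(y+sz_i)\leq\max(G_p(y+w),G_p(y-w)),\quad p\in\mathcal S_i.\label{eq:pull}
\end{align}

Next, we find one half-plane that serves all $p$. Let $\nu_p$ be the vector of Lemma \ref{lem:half} for $G_p$. There is a unit vector $\nu$ such that, for each neighborhood $V$ of $\nu$, no nonzero polynomial on $\mathcal S$ vanishes on $\{p:\nu_p\in V\}$. Otherwise, compactness of the circle would cover $\mathcal S$ by finitely many zero sets of nonzero polynomials.

Let $H=\{v:\langle v,\nu\rangle>0\}$, and take two rays with directions in $H$. The limits of $G_p$ along them are polynomials in $p$. They agree whenever $\nu_p$ is close to $\nu$, so they agree identically. Thus $G_p$ has the same limit $\lambda(p)$ along all rays with directions in $H$.

Some $z_i$ lies in $H$. Fix $p\in\mathcal S_i$ and a vector $\tau$ orthogonal to $\nu$, and consider the convex sets $\{G_p\leq a\}$.
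\begin{itemize}
\item If $a<\lambda(p)$, the set has empty interior. Otherwise, by \eqref{eq:pull}, it would contain a ray in the direction $z_i$.
\item If $a>\lambda(p)$, the set contains a ray in every direction of $H$. Its closure is then invariant under translation by $\tau$.
\end{itemize}
The boundary of a convex set has measure zero. Using a countable dense set of levels, we conclude that $G_p(y+\tau)=G_p(y)$ for almost every $y$.

By polynomial interpolation, $\ell=G_{e_0}$ is a linear combination of finitely many $G_p$ with $p\in\mathcal S_i$. Hence $\ell(y+\tau)=\ell(y)$ for almost every $y$. For $y\in U$ and large $\tau$, this contradicts the well.
\end{proof}
\end{theorem}

\begin{corollary}
Let $d\geq2$, and consider losses with batch size $m$ whose composites take values in $[0,1]$.
\begin{enumerate}
\item There is $k_0(m)$ such that, for $k\geq k_0(m)$, no loss with
\begin{align*}
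L(x;z,\ldots,z)=1+4L_H(|x-z|)
\end{align*}
has a quasi-convex composite for all datasets on $\{z_0,\ldots,z_3\}$.
\item If a loss is invariant under translations and has a quasi-convex composite for all finite datasets, then none of these composites has a well.
\end{enumerate}
\begin{proof}
Both claims follow from Theorem \ref{thm:free} and Remark \ref{rem:finite}. For the first, rescale by $k$ and mix the four point masses. For the second, mix four translates of the dataset.
\end{proof}
\end{corollary}

\begin{remark}
The open set in the definition of a well is needed. Let $\psi(y)$ be the sign of the first nonzero coordinate of $y$, with $\psi(0)=0$. Along any line, all translates of $\psi$ are monotone in the same direction. Hence $(\E\,\psi(x-X))^2$ is always quasi-convex, and for a point mass it is the unsmoothed Hamming loss.
\end{remark}

\section{Discussions and Conclusion}\label{sec:conc}

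The restriction on $k$ in \cite{source} is the first case of a general trade-off between resolution and batch size. On the line, it disappears with pairs of samples. In higher dimensions, the largest resolution available with batch size $m$ lies between $e^{cm}$ and $e^{c'm\log m}$ for large $m$, with constants that do not depend on the dimension. The batch must therefore grow roughly in proportion to the number of digits that the loss resolves.

Several questions remain. We have not removed the factor $\log\log k$ in \eqref{eq:main}. It arises because the proof of Theorem \ref{thm:holder} extrapolates from a contamination weight that is polynomially small in $m$. We do not know whether that theorem holds with $\gamma=1$. The design in Section \ref{sec:design} has simple unbiased mini-batch gradients, but its constants are large, and we prove no convergence rate for its minimization. Finally, our lower bounds concern convex sublevel sets. They do not exclude composites that have a single local minimum and nonconvex sublevel sets.

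\end{document}
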